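# A sharp threshold and a model-free algorithm for spatio-temporal clustering of conditionally independent time series

Claude

*Autonomous unpublished manuscript*

## Abstract

A time series is observed at each of the $n$ vertices of a graph of bounded degree, and an unknown map assigns to each vertex one of a fixed finite set of stationary laws. The series are assumed to be independent given the map, to satisfy a mixing condition, and to have differentiable Rényi rates. Centered Gaussian processes with positive Hölder spectral densities are an example. For every map, an explicit threshold for the length of the series is obtained from the counts of local patterns that can be exchanged with one another. The threshold is sharp up to $o(\log n)$. Below it, no procedure recovers the clusters on all maps with the same pattern counts, even if it knows the laws. Above it, one algorithm recovers them with probability tending to one, using no likelihood, no spatial weight and no knowledge of the number of clusters. The algorithm attains the Bayes threshold under every prior that depends on the map only through its counts of patterns of a fixed radius, including Potts priors at any temperature. Upper and lower bounds on the number of errors are also given. On a simple map, nearest-medoid rules based on weighted spatial and temporal distances need series that are longer by an unbounded factor.

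*Keywords:* Chernoff information, Clustering algorithm, Exact recovery, Markov random field, Spatio-temporal, Spectral density

## 1. Introduction

### 1.1. A motivating example

Deb and Karmakar [1] cluster the counties of the United States by their COVID-19 incidence series. They apply a medoid algorithm to a convex combination of a spectral distance and a spatial distance, with weight $\alpha$ on the former. Their consistency theorem concerns $\alpha$ close to one, where geography plays almost no role. They suggest that geography should reduce the amount of data required, and they remark on the difficulty of finding one weighting that suits every arrangement of the clusters.

This raises two questions. How long must the series be when the spatial arrangement is used as well as possible? Can one procedure achieve that length for every arrangement, without a model for either the map or the series? We answer both for series that are independent given the map, against competitors whose spatial knowledge is local in a sense defined below.

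### 1.2. Relevant literature

Weighted combinations of two dissimilarities are also used in [2]. Without geography, [3] clusters stationary processes consistently by their word frequencies. The exact recovery threshold of a two-component Gaussian mixture is found in [4], and [5] identifies Chernoff information as the error exponent for more general mixtures. Nearly matching bounds for mixtures of finite Markov chains appear in [6].

For structured labels, [7] gives rates for recovering piecewise constant means on graphs, and [8] quantifies the gain from a Potts prior in its disordered phase. The Bayes risk of clustering in hidden Markov models with a fixed transition matrix is studied in [9]. The closest sharp result is that of Kaddouri and Ndaoud [10]. For a two-state chain with switching probability $\delta$ and Gaussian location emissions, they show that $\log(n\delta)$ replaces $\log n$ in the threshold, and they attain it adaptively. They also treat weak and high-dimensional signals, which we do not.

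Competing with an oracle that knows the local statistics of the truth is the idea behind the extended compound decision problem [11] and universal denoising [12]. Those works assume known emission laws and control the error up to $o(n)$ sites, which says nothing about exact recovery. Error exponents determined by least favourable local configurations occur in variable selection [13].

### 1.3. Our contributions

Let $p_a$ be the density of a series of length $T$ from class $a$, and put

$$\Lambda_{ab}(s)=-\lim_{T\to\infty}\frac1T\log\int p_a^{\,s}\,p_b^{\,1-s}.\tag{1.1}$$

Consider two labellings $P,Q$ of a neighbourhood that differ at its centre and agree near its rim. Suppose that they occur $N(P)$ and $N(Q)$ times in the true map. Under the assumptions of Section 3, the threshold for exact recovery is, up to $o(\log n)$,

$$\max_{P,Q}\ \inf_{0<s<1}\ \frac{s\log N(P)+(1-s)\log N(Q)}{\sum_v\Lambda_{P(v)Q(v)}(s)}.\tag{1.2}$$

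Nothing is assumed about the map. Its clusters may be disconnected, unbalanced or singletons. The lower bound applies to procedures that know the laws of the series and the frequency of every pattern of a fixed radius. The upper bound is attained by an algorithm that knows neither, and that runs in nearly linear time when $T=O(\log n)$. To our knowledge, neither the formula nor the existence of such an algorithm was known, even for series of independent Gaussian observations.

The algorithm uses the word frequencies of [3] together with sample splitting. Its analysis borrows the factor-two argument for nearest neighbours [14]. The lower bound uses exponential tilting [15] and an exchange of neighbourhoods of the kind that obstructs shotgun assembly [16].

Section 2 shows why weighted distances are insufficient. Section 3 contains the algorithm and the main theorems, Section 4 evaluates (1.2) in three settings, and Section 5 discusses the limitations. Proofs follow the references, in Section 6.

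## 2. Exploratory analysis of weighted distances

Place the sites at $1,\dots,n$ on a line, and give three consecutive blocks of $n/3$ sites the labels $1,2,1$. Let $\Delta$ be any real measurable function of two series. Given a weight $\alpha\in[0,1]$ and medoids $m_1,m_2$, assign site $i$ to the medoid $m_j$ minimizing

$$\alpha\,\Delta(Y_i,Y_{m_j})+(1-\alpha)|i-m_j|,\tag{2.1}$$

with ties going to $m_1$. The weight and the medoids may depend on the data, so this covers the normalized distance of [1].

**Proposition 1.** *Suppose that the series are independent and that Assumption 2 below holds. Fix $\varepsilon\in(0,1)$. If $T\le(1-\varepsilon)\log n/\{2\Lambda_{12}(1/2)\}$, then the probability that some choice of $(\alpha,m_1,m_2)$ recovers the two classes tends to zero as $n\to\infty$.*

For this map on the path graph, (1.2) is bounded. Indeed, a nonconstant pattern occurs at most four times, and a constant pattern differs from any admissible partner on a whole block. Theorem 1 below therefore gives exact recovery with $T=\lceil\varepsilon\log n\rceil$ for every $\varepsilon>0$. No choice of weight or temporal distance closes this gap.

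## 3. Methodology

The sites $1,\dots,n$ are the vertices of a known graph of maximum degree at most $d$, such as the adjacency graph of counties. Vertices and directed edges may carry known marks from a fixed finite set, such as compass directions. Isomorphisms are then required to preserve the marks.

A *map* is a vector $z\in[k]^n$, where $[k]=\{1,\dots,k\}$ and $k\ge2$. It need not use every label. Given $z$, the series $Y_i=(Y_{i,1},\dots,Y_{i,T})$ are independent, and $Y_i$ is a stretch of a real stationary process with law $\mu_{z_i}$. We write $\mathbb P_z$ for their joint law. The numbers $d,k$ and the laws $\mu_1,\dots,\mu_k$ are fixed.

**Assumption 1.** *There is $c_0>0$ such that the following holds for all large $g$, with $\eta_g=c_0/(\log g)^2$. If $X\sim\mu_a$, and any two of the finite integer intervals $I_1,\dots,I_J$ have at least $g$ integers between them, then all nonnegative measurable $\psi_j$ satisfy*

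$$\mathbb E\prod_{j=1}^J\psi_j(X_{I_j})\le\prod_{j=1}^J(1+\eta_g)\,\|\psi_j(X_{I_j})\|_{1+\eta_g}.$$

This is a variant of hypermixing [17].

**Assumption 2.** *For every $T$, the $k$ laws of $(X_1,\dots,X_T)$ are mutually absolutely continuous. For $a\ne b$, the limit (1.1) exists, is finite and is differentiable on an open interval containing $[0,1]$, and $\Lambda_{ab}(1/2)>0$.*

**Proposition 2.** *Both assumptions hold in each of the following cases.*

*(i) The laws are centered Gaussian, with distinct positive Hölder continuous spectral densities $f_a$. Then*

$$\Lambda_{ab}(s)=\frac1{4\pi}\int_0^{2\pi}\log\frac{(1-s)f_a(\theta)+sf_b(\theta)}{f_a(\theta)^{1-s}f_b(\theta)^s}\,d\theta.\tag{3.1}$$

*(ii) The laws are irreducible aperiodic Markov chains on a common finite set, with distinct transition matrices that have the same zero entries.*

*(iii) The laws are iid, with distinct, mutually absolutely continuous marginals, and the integrals in (1.1) are finite for $s$ in a neighbourhood of $[0,1]$.*

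Case (i) includes causal invertible Gaussian ARMA processes.

### 3.1. Spatio-temporal difficulty of a map

Let $B_R(i)$ be the subgraph induced by the sites within graph distance $R$ of $i$, rooted at $i$. A *window of radius $R$* is a rooted graph $H$ isomorphic to some $B_R(i)$. A *pattern* on it is a function $P:H\to[k]$. The pattern *occurs at $i$* if $z\circ\iota=P$ for some root-preserving isomorphism $\iota:H\to B_R(i)$. Let $N(P)$ be the number of sites at which it occurs.

Fix an integer $r\ge1$. The *$r$-census* of a map is the list of the counts $N(P)$ over all patterns of radius $r$. An *$r$-pair* of $z$ consists of two patterns $P,Q$ on one window of radius $R\ge2r$ such that:

- both occur in $z$;
- they differ at the root;
- they agree at every vertex at distance more than $R-2r$ from the root.

Put $\Lambda_{aa}=0$ and $\Lambda_{PQ}=\sum_{v\in H}\Lambda_{P(v)Q(v)}$, and define

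$$\tau(P,Q)=\inf_{0<s<1}\frac{s\log N(P)+(1-s)\log N(Q)}{\Lambda_{PQ}(s)},\qquad 
\Phi(P,Q)=\min_{0\le s\le1}N(P)^sN(Q)^{1-s}e^{-T\Lambda_{PQ}(s)}.$$

Let $\tau_r(z)$ and $\Phi_r(z)$ be their maxima over all $r$-pairs, or zero if there is no such pair. Thus $\tau_r(z)$ is the quantity (1.2), while $\Phi_r(z)$ will govern the number of errors.

Write $d_H$ for Hamming distance. A prior $\pi$ on maps is *$(r,A)$-local* if

$$\pi(z')\ge e^{-A\,d_H(z,z')}\pi(z)\quad\text{whenever $z$ and $z'$ have the same $r$-census.}$$

Every prior that is a function of the $r$-census is $(r,0)$-local. This includes Potts models whose temperature depends arbitrarily on $n$ and $T$, homogeneous hard constraints of range $r$, and the uniform law on maps with a prescribed census. Multiplying such a prior by site-dependent factors of bounded range, bounded above and below, preserves locality with a larger $A$.

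The loss $L(\hat z,z)$ is the least number of sites whose removal makes the two partitions equal. Exact recovery means $L=0$, and so includes recovery of the number of clusters.

### 3.2. Clustering algorithm for unknown number of classes

For large $T$, set

$$h=\lceil T/\log T\rceil,\qquad w=\lfloor\tfrac12\sqrt{\log_2T}\rfloor,\qquad R_T=\lfloor\log\log T\rfloor.$$

Define nested quantizers $\kappa_l(x)=\lfloor2^l(1/2+\arctan(x)/\pi)\rfloor$. A *word* is a run of $w$ consecutive observations, each quantized by $\kappa_w$. There are $2^{w^2}\le T^{1/4}$ possible words.

**Algorithm 1:** Clustering by local signatures

**Input:** The graph and the series $Y_1,\dots,Y_n$.

**Output:** A partition $\hat z$.

- **Step 1:** The *signature* of site $i$ is the table of counts of the overlapping words in its first $T-2h$ observations, called the training data. Let $\hat\nu_i$ be the empirical distribution of the words in its last $h$ observations.
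- **Step 2:** List $B_{R_T}(i)$ by distance from $i$, breaking ties by index. The *key* of $i$ records the adjacencies, marks and signatures by position in this list. Sites with equal keys form a *cell*.
- **Step 3:** Draw one *representative* uniformly at random from each cell.
- **Step 4:** Visit the cells in decreasing order of size. A cell with representative $i$ joins the first existing cluster whose founder $j$ satisfies $d_{TV}(\hat\nu_i,\hat\nu_j)\le1/2$. If there is none, it starts a cluster with founder $i$.

The balls in Step 2 have at most $V_T=(d+1)^{R_T}$ sites, which is polylogarithmic in $T$. Hence, for large $T$ and any $n$,

$$\#\{\text{cells}\}\le e^{O(V_T^2)}(T+1)^{V_TT^{1/4}}\le e^{\sqrt T}.\tag{3.2}$$

When $T=O(\log n)$, the algorithm takes $n(\log n)^{O(1)}$ operations.

The cells are fine enough that a nearly optimal rule is constant on each, although that rule depends on the unknown laws and pattern counts. They are also few enough that a vanishing fraction of each series suffices to cluster their representatives. The optimal rule therefore never has to be estimated.

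### 3.3. Optimality of the algorithm

Below, $\tilde z$ is an arbitrary, possibly randomized estimator, which may use $k$, the laws and the prior. When a prior is given, $\mathbb P$ denotes the joint law of the map and the data. All limits are uniform in the graph, the map, the prior and the estimator.

**Theorem 1.** *Let the series be independent given the map, and let Assumptions 1 and 2 hold. Fix $r\ge1$, $A\ge0$ and $\varepsilon>0$. The following hold as $n\to\infty$, uniformly in $T$.*

*(a) If $T\ge\tau_r(z)+\varepsilon\log n$, then $\mathbb P_z\{L(\hat z,z)=0\}\to1$.*

*(b) Under any $(r,A)$-local prior,*
$$\mathbb P\{L(\tilde z,z)=0\ \text{ and }\ T\le\tau_r(z)-\varepsilon\log n\}\to0.$$

*(c) If $T\le\tau_r(z)-\varepsilon\log n$, then $\min_{z'}\mathbb P_{z'}\{L(\tilde z,z')=0\}\to0$, where the minimum is over maps with the same $r$-census as $z$.*

By (a) and (c), any class of maps defined through the $r$-census has minimax threshold $\max_z\tau_r(z)+o(\log n)$. Algorithm 1 attains it for all such classes and all fixed $r$ simultaneously.

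The next theorem needs no relation between $n$ and $T$.

**Theorem 2.** *Under the same assumptions, fix also $K>0$. The following hold as $T\to\infty$, uniformly in $n$.*

*(a) $\mathbb P_z\{L(\hat z,z)\le e^{\varepsilon T}\Phi_r(z)+ne^{-KT}\}\to1$.*

*(b) Under any $(r,A)$-local prior,*
$$\mathbb P\{L(\tilde z,z)\le e^{-\varepsilon T}\Phi_r(z)\ \text{ and }\ \Phi_r(z)\ge\max(e^{\varepsilon T},ne^{-KT})\}\to0.$$

**Corollary 1.** *Under the same assumptions, take any $(r,A)$-local prior and any estimator $\tilde z$ based on series of length $T$.*

*(i) As $n\to\infty$, Algorithm 1 with series of length $T+\lceil\varepsilon\log n\rceil$ recovers the partition with probability at least $\mathbb P\{L(\tilde z,z)=0\}-o(1)$.*

*(ii) As $T\to\infty$, Algorithm 1 with series of length $T$ satisfies, with probability tending to one,*
$$L(\hat z,z)\le e^{\varepsilon T}\{1+L(\tilde z,z)\}+ne^{-KT}.$$

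## 4. Thresholds for some spatial models

Let $C=\min_{a\ne b}\max_{0\le s\le1}\Lambda_{ab}(s)$. Every map has $\tau_r(z)\le(\log n)/C$. By Lemma 1 below, only pairs of bounded radius matter at the scale $\log n$. The graphs in this section are unmarked.

### 4.1. Soft assignment to cluster centres

Suppose that the labels are independent, with site-dependent probabilities bounded away from zero. This covers the distance-based random assignment of [1] when its probabilities are bounded below, and the prior is local.

Some window of radius $2r$ has a linear number of disjoint copies. With probability tending to one, every pattern on it then occurs a linear number of times. Patterns that differ only at the root give $\tau_r(z)/\log n\to1/C$ in probability. Geography thus gives no first-order gain in this model. In particular, the joint limit $n,T\to\infty$ in [1, Theorem 1] needs a restriction on the growth of $n$.

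### 4.2. Persistent labels on a line

Let the labels form a symmetric two-state Markov chain with switching probability $n^{-\beta}$, where $0<\beta<1/2$. Away from the ends of the line, a fixed pattern with $j\le2$ switches occurs $n^{1-j\beta+o(1)}$ times. Patterns with more switches are no more frequent at this scale.

In a pair, either both patterns contain a switch, or one is constant and the other contains at least two. The extreme cases are moving a switch by one site and flipping one isolated site. Hence, in probability,

$$\frac{\tau_r(z)}{\log n}\to\max\left\{\frac{1-\beta}{C},\ \inf_{0<s<1}\frac{1-2\beta s}{\Lambda_{12}(s)},\ \inf_{0<s<1}\frac{1-2\beta s}{\Lambda_{21}(s)}\right\}.$$

If $\Lambda_{12}$ is maximized at $1/2$, the first term is the largest. This holds for a Gaussian mean shift, in agreement with [10].

Otherwise, one of $\Lambda_{12},\Lambda_{21}$ is at most some $C'<C$ on an interval $[s_1,1]$ with $s_1<1/2$. Its term is at least $\min\{(1-2\beta s_1)/C,(1-2\beta)/C'\}$, which exceeds $(1-\beta)/C$ for small $\beta$. Isolated sites then set the threshold, and the $\log(n\delta)$ law fails. By (3.1), this already happens for two Gaussian white noises with different variances.

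### 4.3. Hotspots in the plane

On a square torus with background label 1, place $\lfloor n^\beta\rfloor$ squares of label 2, where $0<\beta<1$. Let them have fixed side $q$ and mutual distances tending to infinity, and take $r\ge q$.

In a pair of bounded radius, the pattern with label 2 at the root shows a whole square. The other shows no square or a translate of it, because a partial square would disagree on the rim. A translate changes at least $q$ labels from 1 to 2 and equally many from 2 to 1, with equality for a unit shift. Therefore

$$\frac{\tau_r(z)}{\log n}\to\max\left\{\inf_{0<s<1}\frac{s+(1-s)\beta}{q^2\Lambda_{12}(s)},\ \frac{\beta}{2q\Lambda_{12}(1/2)}\right\}.$$

The two terms are the costs of finding every hotspot and of positioning every hotspot. The total boundary has order $n^\beta$ for each $q$, so its order alone does not determine the threshold.

## 5. Conclusion and discussion

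Within our model, the value of local spatial information is given by (1.2), and ignorance of the laws, the spatial prior and the number of clusters costs $o(\log n)$ observations per site. A uniformly optimal way of combining space and time thus exists at this precision, although no weighted distance of the form (2.1) provides it.

The theorems have several limits. The series are independent given the map, so correlated noise, as in the third simulation design of [1], is not covered. The laws are fixed, and our assumptions do not include every process allowed in [1]. Nonlocal knowledge, such as an exact parametric form for the borders, may beat $\tau_r$. Finally, the results are asymptotic and the parameters of Algorithm 1 grow slowly, so we make no claim about its accuracy at practical sample sizes.

## 6. Proofs

We prove Theorem 2 first. Put $c_*=\min_{a\ne b}\Lambda_{ab}(1/2)>0$. The functions converging to $\Lambda_{ab}$ in (1.1) are concave, by Hölder's inequality. The convergence is therefore uniform on a neighbourhood of $[0,1]$, where $\Lambda_{ab}$ is concave and continuously differentiable. Since $\Lambda_{ab}(0)=\Lambda_{ab}(1)=0$, we have, for $P\neq Q$ and $s\in[0,1]$,

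$$\Lambda_{PQ}(s)\ge2c_*\min(s,1-s),\qquad\Lambda_{PQ}'(0)\ge2c_*,\qquad\tau_r(z)\le(\log n)/c_*.\tag{6.1}$$

Also $\Lambda_{QP}(s)=\Lambda_{PQ}(1-s)$, so $\tau$ and $\Phi$ are symmetric in $P,Q$.

**Lemma 1.** *Let $m\ge1$. Let $P,Q$ be an $r$-pair, or any two patterns on a window of radius $2rm$ that occur in $z$ and differ at the root. Then at least one of the following holds.*

*(i) $\Phi(P,Q)\le ne^{-mc_*T}$ and $\tau(P,Q)\le(\log n)/(mc_*)$.*

*(ii) Some $r$-pair $P',Q'$ of radius at most $2rm$ has $\Phi(P',Q')\ge\Phi(P,Q)$ and $\tau(P',Q')\ge\tau(P,Q)$.*

*Proof.* We may assume that the radius is at least $2rm$. For $j=1,\dots,m$, consider the vertices whose distance from the root lies in $(2r(j-1),2rj]$. If $P$ and $Q$ differ somewhere in each of these annuli, then $\Lambda_{PQ}(1/2)\ge mc_*$, and $s=1/2$ gives (i). Otherwise they agree on the $j$th annulus for some $j$, and their restrictions to radius $2rj$ form an $r$-pair. Restriction cannot decrease the counts or increase $\Lambda_{PQ}$ on $[0,1]$, which gives (ii). □

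### Proof of Theorem 2(a)

The argument has four steps.

*Step 1: signatures retain the Rényi rates.* We show that for each $\delta>0$ and all large $T$ there are functions $S_1,\dots,S_k$ of the signature such that

$$\mathbb E_a\,e^{(1-s)(S_b-S_a)}\le e^{-T\{\Lambda_{ab}(s)-\delta\}},\qquad a\ne b,\quad 0\le s\le1.\tag{6.2}$$

Let $\bar p_a$ be the law of $(\kappa_l(X_1),\dots,\kappa_l(X_u))$ under $\mu_a$. These laws have a common support. Put $\bar M_{ab}(s)=\sum\bar p_a^{\,s}\bar p_b^{\,1-s}$.

For fixed $u$, the ratios $\bar p_a/\bar p_b$ form a martingale in $l$ under $\mu_b$, converging in $L^1$ to the likelihood ratio of $u$ observations. Jensen's inequality and the bound $|x^s-y^s|\le|x-y|^s$ show that $\bar M_{ab}(s)$ decreases to the corresponding unquantized integral. By Dini's theorem, the convergence is uniform on $[0,1]$. Thus, for every large $u$, some $l$ satisfies

$$\bar M_{ab}(s)\le e^{-u\{\Lambda_{ab}(s)-\delta/2\}},\qquad a\ne b,\quad0\le s\le1.\tag{6.3}$$

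Fix a large $g$, write $\eta=\eta_g$, and define

$$S_a=\frac1{(1+\eta)(u+g)}\sum_{t=1}^{T-2h-w+1}\log\bar p_a\big(\kappa_l(X_t),\dots,\kappa_l(X_{t+u-1})\big).$$

This is a function of the signature once $w\ge\max(u,l)$. Split the sum by the residue of $t$ modulo $u+g$. Each residue class has $J=(1+o(1))T/(u+g)$ blocks, separated by gaps of length $g$. Convexity of the exponential, followed by Assumption 1, bounds the left side of (6.2) by the average over residues of

$$\big\{(1+\eta)\bar M_{ab}(s)^{1/(1+\eta)}\big\}^{J}.$$

The functions $\Lambda_{ab}$ are bounded on $[0,1]$. Taking first $g$ and then $u$ large therefore turns (6.3) into (6.2).

*Step 2: a good rule is constant on cells.* Choose $m$ with $mc_*\ge K+\varepsilon+1$, and put $R=2rm$. For large $T$, the key of $i$ determines the window $H_i$ formed by the initial positions in its list that correspond to $B_R(i)$. Among the patterns $Q$ on $H_i$ that occur in $z$, choose one maximizing

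$$\log N(Q)+\sum_{v\in H_i}S_{Q(v)}(\text{signature at position }v),$$

with a fixed rule for ties. Let $\zeta_i$ be its label at the root. For the fixed map $z$, this is a function of the key, so $\zeta$ is constant on cells. It is used only in the analysis.

Suppose that the true pattern on $H_i$ is $P$. By Markov's inequality, independence across sites and (6.2), the probability that $Q$ scores at least as high as $P$ is at most

$$\{N(Q)/N(P)\}^{1-s}\exp\{-T\Lambda_{PQ}(s)+\delta|H_i|T\}$$

for every $s\in[0,1]$. At most $N(P)$ sites have a given window and true pattern $P$, and the number of triples $(H,P,Q)$ is bounded. Take $\delta=\varepsilon/\{2(d+1)^R\}$, sum over triples whose patterns differ at the root, and optimize $s$ in each term. Lemma 1 gives, for a constant $C_1$,

$$\mathbb E_z\,d_H(\zeta,z)\le C_1e^{\varepsilon T/2}\{\Phi_r(z)+ne^{-(K+\varepsilon+1)T}\}.\tag{6.4}$$

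*Step 3: the held-out data are reliable.* Let $\nu_a$ be the law of a word under $\mu_a$. By (6.3) with a small $\delta$, we can fix $u,l$ with $\bar M_{ab}(1/2)\le1/8$ for all $a\neq b$. Hence $d_{TV}(\nu_a,\nu_b)\ge7/8$ for large $T$.

Call site $i$ *faulty* if $d_{TV}(\hat\nu_i,\nu_{z_i})>1/8$. The held-out distributions of two sites that are not faulty are within $1/4$ if their labels agree, and at least $5/8$ apart otherwise.

Fix a large $g$ with $\eta_g\le1/100$ and a set $B$ of words. Split the held-out words by starting time modulo $w+g$. Each class has $J\ge cT/(\log T)^{3/2}$ words, for a constant $c>0$. Assumption 1 and Hoeffding's lemma give

$$\mathbb E\exp\Big\{\tfrac12\sum_{j=1}^J\big(\mathbf 1_B(\text{word}_j)-\nu_{z_i}(B)\big)\Big\}\le\exp\{J(\eta_g+(1+\eta_g)/32)\}.$$

So the frequency of $B$ in one class exceeds $\nu_{z_i}(B)+1/8$ with probability at most $e^{-J/64}$. A union bound over the classes and the at most $2^{T^{1/4}}$ sets $B$ gives

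$$\mathbb P_z(i\text{ is faulty})\le\theta:=\exp\{-c_1T/(\log T)^{3/2}\},\qquad c_1>0.$$

The representatives depend on the training data, so we need a conditional bound. By independence, the conditional probability that $i$ is faulty, given all training data, depends only on the training data of $i$. Call $i$ *atypical* if it exceeds $\theta^{1/4}$, and let $\omega_i$ be the probability of this event. Assumption 1 with two intervals and $\eta=\eta_h\le1$ gives

$$\theta^{1/4}\omega_i\le\mathbb P_z(i\text{ is atypical and faulty})\le(1+\eta)^2(\omega_i\theta)^{1/(1+\eta)}.$$

Raising this to the power $1+\eta$ yields $\omega_i^{\eta}\le16\theta^{1/2}$. Since $1/\eta$ has order $(\log T)^2$, there is $c_2>0$ with

$$\omega_i\le\exp\{-c_2T\sqrt{\log T}\}.$$

Call a cell *large* if it has at least $ne^{-(K+2)T}$ sites. Given the training data, the probability that some large cell has an atypical representative is at most $e^{(K+2)T}/n$ times the number of atypical sites. Its expectation tends to zero. By (3.2), the probability that some representative is faulty without being atypical is at most $e^{\sqrt T}\theta^{1/4}\to0$. Thus, with probability tending to one, no large cell has a faulty representative.

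*Step 4: counting the errors.* Large cells are visited first. On the event just obtained, induction along the visiting order shows that two large cells share a cluster exactly when their representatives share a label. Let $D$ be the number of sites whose label differs from that of their representative. Removing these sites and all small cells makes the two partitions equal, so

$$L(\hat z,z)\le D+ne^{\sqrt T-(K+2)T}.$$

Condition on the training data, and consider a cell of size $N$ in which $E$ sites have $z_i\ne\zeta_i$. Its representative is one of them with probability $E/N$, and otherwise the cell contributes $E$ to $D$. Its expected contribution is therefore at most $2E$. Hence $\mathbb E_zD\le2\,\mathbb E_zd_H(\zeta,z)$.

By (6.4) and Markov's inequality, $D\le e^{\varepsilon T}\Phi_r(z)+ne^{-(K+1)T}$ except with probability $2C_1e^{-\varepsilon T/2}$. Part (a) follows. □

### Proof of Theorem 2(b)

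Three lemmas are needed.

**Lemma 2.** *Let $P,Q$ be patterns on a window of radius $R\ge2r$ that agree beyond distance $R-2r$. If a map shows $P$ and $Q$ on two disjoint balls of radius $R$, exchanging them preserves its $r$-census.*

*Proof.* Replacing $P$ by $Q$ on $B_R(i)$ can alter the labelled ball $B_r(j)$ only if $j\in B_{R-r}(i)$. All paths of length at most $r$ from such a $j$ stay inside $B_R(i)$. The change in the census is therefore determined by the window and the two patterns. Replacing $Q$ by $P$ on the other ball produces the opposite change. □

For label vectors $P\ne Q$ of equal length, let $p_P,p_Q$ be the joint densities of the corresponding independent series. Write $\lambda=\log(p_Q/p_P)$ and $\Lambda=\Lambda_{PQ}$.

**Lemma 3.** *Fix $P,Q$ and $\delta>0$, and let $\mathcal A_s=\{|\lambda-T\Lambda'(s)|\le\delta T\}$. For large $T$ and all $s\in[0,1]$,*

$$\mathbb P_P(\mathcal A_s)\ge e^{-T\{\Lambda(s)+(1-s)\Lambda'(s)+2\delta\}},\qquad
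\mathbb P_Q(\mathcal A_s)\ge e^{-T\{\Lambda(s)-s\Lambda'(s)+2\delta\}}.$$

*Moreover, $\mathbb P_Q(\mathcal A_0)\to1$.*

*Proof.* Let $M(s)=\int p_P^sp_Q^{1-s}$ and $p_s=p_P^sp_Q^{1-s}/M(s)$. Under $p_s$,

$$\mathbb E\,e^{\mp t\lambda}=M(s\pm t)/M(s)=e^{-T\{\Lambda(s\pm t)-\Lambda(s)+o(1)\}}.$$

Choose $t>0$ so small that $|\Lambda(s\pm t)-\Lambda(s)\mp t\Lambda'(s)|\le t\delta/2$ for all $s\in[0,1]$. Markov's inequality shows that $\mathcal A_s$ has $p_s$-probability tending to one, uniformly in $s$. At $s=0$ this is the last assertion. For the others, integrate $p_P=M(s)e^{-(1-s)\lambda}p_s$ and $p_Q=M(s)e^{s\lambda}p_s$ over $\mathcal A_s$. □

**Lemma 4.** *Let $\mathcal E$ be a set of maps and let $\ell(z)\ge0$. Suppose that the posterior mass of $\{z':d_H(z',z)\le4\ell(z)\}$ tends to zero in $\mathbb P_z$-probability, uniformly over $z\in\mathcal E$ with $\pi(z)>0$. Then $\mathbb P\{z\in\mathcal E,\ L(\tilde z,z)\le\ell(z)\}\to0$, uniformly in $\tilde z$.*

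*Proof.* Let $\bar z\in[k]^n$ minimize $L(\tilde z,\bar z)$. If $L(\tilde z,z)\le\ell(z)$, the triangle inequality gives $d_H(\sigma\circ\bar z,z)\le2\ell(z)$ for some permutation $\sigma$ of $[k]$.

Fix $\rho>0$, the data, $\bar z$ and $\sigma$. Consider the maps $z\in\mathcal E$ that satisfy this last inequality and whose ball of radius $4\ell(z)$ has posterior mass at most $\rho$. They all lie in the ball of the one with the largest $\ell$, so their total posterior mass is at most $\rho$. The probability in question is thus at most $k!\rho+o(1)$, and $\rho$ is arbitrary. □

We now construct the competing maps. Let $P,Q$ be an $r$-pair of $z$ of bounded radius $R$, and let the constant $V$ bound the size of balls of radius $2R$. Suppose that $N(P)\ge\max\{N(Q),4V\}$.

Greedily select $\lceil N(Q)/(2V)\rceil$ occurrences of $Q$ at mutual distances greater than $2R$. At most $N(Q)/2+V\le3N(P)/4$ sites lie within distance $2R$ of them. From the remaining sites, select at least $N(P)/(4V)$ occurrences of $P$ in the same way. This gives disjoint balls, which we call $P$-balls and $Q$-balls, each with a fixed isomorphism to the window.

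Given $s$ and $\delta$, call a selected ball *ambiguous* if its data lie in $\mathcal A_s$. Under $\mathbb P_z$ these events are independent. Only finitely many pairs have bounded radius, so Lemma 3 applies uniformly.

Suppose that a map $z'$ shows $P$ on one ambiguous ball and $Q$ on another, and let $z''$ result from exchanging them. The likelihood is multiplied by at least $e^{-2\delta T}$. By Lemma 2, the prior is multiplied by at least $e^{-2AV}$. So, for large $T$,

$$\pi(z''\mid Y)\ge e^{-3\delta T}\pi(z'\mid Y).\tag{6.5}$$

Now take $z$ with $\Phi:=\Phi_r(z)\ge\max(e^{\varepsilon T},ne^{-KT})$. By Lemma 1 with $mc_*>K$, the maximum is attained by a pair of radius at most $2rm$. Both its counts are at least $\Phi$, and we order them so that $N(P)\ge N(Q)$. Put

$$x=\frac{\log N(P)}T,\qquad y=\frac{\log N(Q)}T,\qquad F(s)=sx+(1-s)y-\Lambda(s).\tag{6.6}$$

Let $s$ minimize $F$ on $[0,1]$, so that $\Phi=e^{TF(s)}$. Whether or not $s$ is an endpoint, $(1-s)F'(s)\ge0$ and $sF'(s)\le0$. Consequently,

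$$x-\Lambda(s)-(1-s)\Lambda'(s)=F(s)+(1-s)F'(s)\ge F(s),$$
$$y-\Lambda(s)+s\Lambda'(s)=F(s)-sF'(s)\ge F(s).$$

Take $\delta=\varepsilon/7$. By Lemma 3, the numbers of ambiguous $P$-balls and $Q$-balls are binomial, with means at least $\Phi e^{-2\delta T}/(4V)\to\infty$. With probability tending to one, we can therefore form $U=\lceil\Phi e^{-3\delta T}\rceil$ disjoint couples, each with one ambiguous ball of either kind.

Draw $z'$ from the posterior. Given its labels outside one couple, (6.5) shows that it differs from $z$ on that couple with probability at least $p=e^{-3\delta T}/2$. Exposing the couples one at a time shows that $d_H(z',z)$ stochastically dominates a $\mathrm{Bin}(U,p)$ variable. Hence

$$\pi\{d_H(z',z)\le Up/2\mid Y\}\le e^{-Up/8}\to0.$$

Finally, $Up/2\ge\Phi e^{-6\delta T}/4\ge4e^{-\varepsilon T}\Phi$ for large $T$. Apply Lemma 4 with $\ell(z)=e^{-\varepsilon T}\Phi_r(z)$. □

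### Proof of Theorem 1

We may assume $\varepsilon c_*\le1$. Put $\gamma=\varepsilon c_*/3$, and choose $s_0\in(0,1/2)$ such that $\Lambda_{ab}(s_0)\ge(1-\gamma/4)s_0\Lambda_{ab}'(0)$ for all $a\ne b$. Summing over vertices, every pair satisfies

$$\Lambda(s_0)\ge(1-\gamma/4)s_0\Lambda'(0).\tag{6.7}$$

We keep the notation (6.6).

*Part (a).* By (6.1), $T\ge(1+3\gamma)\tau_r(z)$, and so $\tau_r(z)<(1-\gamma)T$. Every $r$-pair therefore has an $s\in(0,1)$ with $sx+(1-s)y\le(1-\gamma)\Lambda(s)$. By symmetry, assume $s\le1/2$.

If $s\ge s_0$, then $F(s)\le-\gamma\Lambda(s)\le-2\gamma s_0c_*$. If $s<s_0$, then $y\ge0$, concavity and (6.7) give

$$F(s_0)\le\frac{s_0}{s}(1-\gamma)\Lambda(s)-\Lambda(s_0)\le-\tfrac34\gamma s_0\Lambda'(0)\le-\gamma s_0c_*.$$

Thus $\Phi_r(z)\le e^{-\gamma s_0c_*T}$. Apply Theorem 2(a) with tolerance $\gamma s_0c_*/2$ and $K=2/\varepsilon$. Since $T\ge\varepsilon\log n$, its bound on the integer $L(\hat z,z)$ is eventually less than one.

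*Part (b).* An estimator may discard observations, so we may increase $T$ by $\lfloor(\varepsilon/2)\log n\rfloor$. It then suffices to treat $T\ge(\varepsilon/3)\log n$ and maps with $\tau_r(z)\ge T+(\varepsilon/2)\log n$.

For these maps, (6.1) gives $\tau_r(z)\ge(1+\gamma)T$. By Lemma 1 with $mc_*>2/\varepsilon$, the maximum is attained by a pair of bounded radius. Order it so that $x\ge y$. Then

$$F(s)\ge\gamma\Lambda(s),\qquad0\le s\le1.\tag{6.8}$$

Put $y_0=s_0\gamma c_*/2$, and divide the maps into two sets.

If $y\ge y_0$, then $F\ge\max(\gamma\Lambda,\,y_0-\Lambda)\ge\gamma y_0/(1+\gamma)$. So $\Phi_r(z)$ is exponentially large in $T$, and Theorem 2(b) with $K=3/\varepsilon$ covers these maps.

If $y<y_0$, then (6.7), (6.8) at $s_0$, and (6.1) give

$$x\ge(1+\gamma/2)\Lambda'(0)-y_0/s_0\ge\Lambda'(0)+\gamma c_*/2.$$

Select balls as before, and define ambiguity with $s=0$ and $\delta=\gamma c_*/14$. By Lemma 3, the first $Q$-ball is ambiguous with probability tending to one. The number of ambiguous $P$-balls is binomial with mean at least $e^{5\delta T}/(4V)$, so it exceeds $e^{4\delta T}$ with probability tending to one. Exchanging the $Q$-ball with each of them produces distinct maps. By (6.5), $\pi(z\mid Y)\le e^{-\delta T}$. Lemma 4 with $\ell=0$ completes part (b).

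*Part (c).* Select the pair and the balls for $z$ as in part (b). Let $\pi$ be uniform on the maps obtained by rearranging $P$ and $Q$ among these balls, keeping the number of each. By Lemma 2, all these maps have the $r$-census of $z$.

The posterior bounds in both cases of part (b) used only inequality (6.5) for the selected balls and the numbers of balls of each kind. The inequality holds for this prior, and the numbers are the same throughout its support. So those bounds apply, with $x,y,F$ computed from the original $z$. The average success probability under $\pi$ therefore tends to zero, and so does the minimum. □

### Proof of Corollary 1

For (i), use Theorem 1 with $\varepsilon/2$. By (b), success of $\tilde z$ implies $T>\tau_r(z)-(\varepsilon/2)\log n$, outside an event of vanishing probability. For such maps, (a) applies at the longer length.

For (ii), use Theorem 2 with $\varepsilon/2$ and $K+\varepsilon$. By (b), with probability tending to one,
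$$\Phi_r(z)\le e^{\varepsilon T/2}\{1+L(\tilde z,z)\}+ne^{-(K+\varepsilon)T}.$$
Substitute this in (a). □

### Proof of Proposition 1

Fix the medoids and the class $a$ that is to be assigned to $m_1$. Put $D(y)=\Delta(y,Y_{m_1})-\Delta(y,Y_{m_2})$ and $e(i)=|i-m_2|-|i-m_1|$. Site $i$ goes to $m_1$ exactly when $\alpha D(Y_i)\le(1-\alpha)e(i)$.

Since $e$ is monotone, pairing the middle block with a suitable outer block gives at least $n/3-2$ disjoint pairs $(i,j)$ that avoid the medoids and satisfy $z_i=a\ne z_j$ and $e(i)\le e(j)$. Exact recovery, for any $\alpha$, forces $D(Y_i)<D(Y_j)$ in every pair.

Given the medoid series, these events are independent. Each is disjoint from the event obtained by swapping the two series, so each fails with probability at least

$$\tfrac12\int\min(p_1\otimes p_2,\ p_2\otimes p_1).$$

Apply Lemma 3, which uses only Assumption 2, with $P=(1,2)$, $Q=(2,1)$ and $s=1/2$. Here $\Lambda'(1/2)=0$, so the integral is at least $\exp[-T\{2\Lambda_{12}(1/2)+o(1)\}]$. It is nonincreasing in $T$, and hence at least $n^{-1+\varepsilon/2}$ in the stated range for large $n$. A union bound over the at most $2n^2$ initial choices bounds the success probability by $2n^2\exp(-n^{\varepsilon/2}/8)\to0$. □

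### Proof of Proposition 2

(i) We use [18, Theorem 1(i)]. It states that if centered jointly Gaussian vectors $X_1,\dots,X_J$ have covariance $\Sigma\preceq p\,\mathrm{diag}(\Sigma_{11},\dots,\Sigma_{JJ})$, then $\mathbb E\prod\psi_j(X_j)\le\prod\|\psi_j(X_j)\|_p$ for nonnegative measurable $\psi_j$.

Let $f^{(g)}$ be the Fejér mean of degree $g$ of $f=f_a$. Then $(1-\rho_g)f^{(g)}\le f\le(1+\rho_g)f^{(g)}$, where $\rho_g$ decays as a power of $g$. Under $f^{(g)}$, blocks with $g$ integers between them are uncorrelated. The covariance condition thus holds with $p=(1+\rho_g)/(1-\rho_g)$, which gives Assumption 1.

Let $\Sigma_a$ be the $T\times T$ Toeplitz covariance matrix. On an open interval containing $[0,1]$, the function $(1-s)f_a+sf_b$ is positive, and

$$\int p_a^sp_b^{1-s}=\frac{(\det\Sigma_a)^{(1-s)/2}(\det\Sigma_b)^{s/2}}{\det\{(1-s)\Sigma_a+s\Sigma_b\}^{1/2}}.$$

Szegő's theorem [19] states that $T^{-1}\log\det\Sigma\to(2\pi)^{-1}\int_0^{2\pi}\log f$ for Toeplitz matrices with a positive continuous symbol $f$. This gives (3.1), which is differentiable in $s$. It is positive at $1/2$ by the inequality of arithmetic and geometric means.

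(ii) The $(g+1)$-step transition probabilities are at most $1+\rho_g$ times the stationary probabilities, with $\rho_g$ exponentially small. The Markov property then gives Assumption 1.

Let $W_a$ be the transition matrices. By the Perron–Frobenius theorem, $e^{-\Lambda_{ab}(s)}$ is the leading eigenvalue of the primitive matrix with entries $W_a(x,y)^sW_b(x,y)^{1-s}$ on the common support. This eigenvalue is simple, hence differentiable in $s$. At $s=1/2$, all row sums are at most one and at least one is smaller, so it is less than one.

(iii) Assumption 1 follows from independence and $\|\cdot\|_1\le\|\cdot\|_{1+\eta_g}$. The function $-\Lambda_{ab}$ is a log moment generating function, so it is differentiable in the interior of its domain. Since the marginals are distinct, the Cauchy–Schwarz inequality gives $\Lambda_{ab}(1/2)>0$. □
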